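# A SHORT PRIMAL PROOF OF THE KRAMKOV–SCHACHERMAYER THEOREM ON OPTIMAL INVESTMENT IN INCOMPLETE MARKETS

Claude

*Autonomous unpublished manuscript*

Consider a semimartingale market with an equivalent local martingale measure and a utility function on $(0,\infty)$ satisfying the Inada conditions. Kramkov and Schachermayer [*Ann. Appl. Probab.* **13** (2003) 1504–1516] showed that the standard conclusions of duality theory for optimal investment hold exactly when the dual value function is finite. We give a short proof of their whole theorem, including necessity. Fatou's lemma yields the optimal wealth, and one differentiation at the optimum yields the duality. Apart from textbook facts, we quote only the superhedging theorem and a Komlós-type lemma. We need no minimax theorem, uniform integrability argument or Fatou limit of supermartingales.

*Key words and phrases.* Utility maximization, incomplete markets, convex duality, first-order conditions.

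**1. Introduction and main result.** Our setting is that of Kramkov and Schachermayer [9]. The discounted prices of $d$ stocks form a semimartingale $S$ on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$, where $T<\infty$ and $\mathcal F=\mathcal F_T$. As is implicit in [9], the filtration satisfies the usual conditions and $\mathcal F_0$ is trivial. The wealth processes and the deflators starting from 1 are

$$\mathcal X=\Big\{X=1+\int_0^\cdot H\,dS:\ H\text{ predictable and }S\text{-integrable},\ X\ge0\Big\},$$

$$\mathcal Y=\{Y\ge0\text{ càdlàg}:\ Y_0=1,\ XY\text{ is a supermartingale for every }X\in\mathcal X\}.$$

For $x,y>0$ put $\mathcal X(x)=x\mathcal X$ and $\mathcal Y(y)=y\mathcal Y$. Let $\mathcal M$ consist of the probabilities $\mathbb Q\sim\mathbb P$ under which all elements of $\mathcal X$ are local martingales. The assumption on the market is

$$\mathcal M\ne\varnothing. \tag{1}$$

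By a *utility function* we mean a strictly increasing, strictly concave, continuously differentiable function $U:(0,\infty)\to\mathbf R$ with

$$U'(0)=\infty,\qquad U'(\infty)=0. \tag{2}$$

Values at $0$ and $\infty$ are understood as limits. The conjugate of $U$ is $V(y)=\sup_{x>0}[U(x)-xy]$. By one-variable convex analysis [14], $-V$ is again a utility function, and for $x,y\ge0$

$$U(x)\le V(y)+xy,\qquad\text{with equality if }x>0\text{ and }y=U'(x). \tag{3}$$

The primal and dual problems are

$$u(x)=\sup_{X\in\mathcal X(x)}\mathbb E[U(X_T)], \tag{4}$$

$$v(y)=\inf_{Y\in\mathcal Y(y)}\mathbb E[V(Y_T)]. \tag{5}$$

An expected utility is taken to be $-\infty$ if the negative part is not integrable. The expectations in (5) are well defined because $V(Y_T)\ge U(1)-Y_T$.

The following result is Theorem 2 of [9], together with the assertions it inherits from Theorem 1 there and the necessity statement in Note 1 there.

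THEOREM 1 (Kramkov and Schachermayer). *Let* (1) *hold and let $U$ be a utility function. Then the conditions*

$$v(y)<\infty\quad\text{for all }y>0 \tag{6}$$

*and*

$$u(x)<\infty\quad\text{for all }x>0,\qquad\lim_{x\to\infty}u(x)/x=0 \tag{7}$$

*are equivalent, and they imply the following.*

1. *Both $u$ and $-v$ are utility functions, and*

$$v(y)=\sup_{x>0}[u(x)-xy],\qquad u(x)=\inf_{y>0}[v(y)+xy]. \tag{8}$$

2. *For all $x,y>0$, problems* (4) *and* (5) *have unique solutions $\widehat X(x)$ and $\widehat Y(y)$. When $y=u'(x)$, we have $\widehat Y_T(y)=U'(\widehat X_T(x))$, and $\widehat X(x)\widehat Y(y)$ is a martingale.*

3. *For all $y>0$,*

$$v(y)=\inf_{\mathbb Q\in\mathcal M}\mathbb E\Big[V\Big(y\frac{d\mathbb Q}{d\mathbb P}\Big)\Big]. \tag{9}$$

The proof in [9] rests on two results of [8]. One is the conjugacy (8), obtained from a minimax theorem for truncated problems and a uniform integrability argument that removes the truncation. The other identifies the polar of the set of terminal wealths, using Fatou limits of supermartingales and the bipolar theorem of [2]. To these, [9] adds a second uniform integrability argument for primal existence and a two-stage approximation for (9). Mostovyi [11] makes the scheme symmetric in $u$ and $v$ and extends it to consumption, but still uses uniform integrability, minimax and the bipolar theorem. Monoyios [10] also follows the scheme of [8, 9].

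We use no result of [8] or [9]. We quote two facts, both also used in [9], neither of which involves a utility function.

*Superhedging theorem* ([3]; [4], Theorem 5.12). Under (1), for every random variable $g\ge0$,

$$g\le X_T\text{ for some }X\in\mathcal X\quad\Longleftrightarrow\quad\mathbb E_{\mathbb Q}[g]\le1\text{ for all }\mathbb Q\in\mathcal M. \tag{10}$$

*Komlós-type lemma* ([3], Lemma A1.1). Given random variables $f_n\ge0$, there are $g_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$ that converge a.s. to a $[0,\infty]$-valued random variable.

We first deduce Theorem 1 from Theorem 2 and Proposition 1, which concern sets of random variables and are proved in Section 2. For $\mathcal A\subset\mathbf L^0_+$ write

$$\mathcal A^\circ=\{h\in\mathbf L^0_+:\ \mathbb E[gh]\le1\text{ for all }g\in\mathcal A\}.$$

PROOF OF THEOREM 1. Constant wealth is admissible, and $\mathbb E[X_TY_T]\le xy$ for $X\in\mathcal X(x)$, $Y\in\mathcal Y(y)$. With (3) this gives

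$$U(x)\le u(x)\le v(y)+xy,\qquad x,y>0. \tag{11}$$

Hence (6) implies (7). We now assume (7) and prove items 1–3. The first of them contains (6).

*The sets.* Put

$$\mathcal C=\{g\in\mathbf L^0_+:g\le X_T\text{ for some }X\in\mathcal X\},\qquad\mathcal D=\mathcal C^\circ,\qquad\mathcal Z=\Big\{\frac{d\mathbb Q}{d\mathbb P}:\mathbb Q\in\mathcal M\Big\}.$$

By (10), $\mathcal C=\mathcal Z^\circ$. Thus $\mathcal Z\subset\mathcal D$ and $\mathcal C\subset\mathcal D^\circ\subset\mathcal Z^\circ=\mathcal C$. The set $\mathcal C$ contains 1. It is bounded in $\mathbf L^1(\mathbb Q)$ for $\mathbb Q\in\mathcal M$, hence in probability. So Theorem 2 applies, and its primal value function is (4).

Fix $x,y>0$ with $y=u'(x)$; every $y>0$ arises in this way. Let $\widehat g,\widehat h$ be the corresponding solutions in Theorem 2. Choose $\widehat X\in\mathcal X(x)$ with $\widehat X_T\ge\widehat g$. Then $\widehat X$ solves (4), and $\widehat X_T=\widehat g>0$ by uniqueness. As $\widehat X$ is a supermartingale under any $\mathbb Q\in\mathcal M$, we have $\inf_t\widehat X_t>0$ a.s. Define the càdlàg processes

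$$M_t=\mathbb E[\widehat g\,\widehat h\mid\mathcal F_t],\qquad\widehat Y=M/\widehat X.$$

Then $\widehat Y_0=y$, $\widehat Y_T=\widehat h=U'(\widehat X_T)$, and $\widehat X\widehat Y=M$ is a strictly positive martingale.

*The process $\widehat Y$ belongs to $\mathcal Y(y)$.* Let $X\in\mathcal X$ and $R=1+X/\widehat X$. For $s<t$ and $A\in\mathcal F_s$ consider

$$g=\widehat X_T\big(1_{A^c}+1_AR_t/R_s\big).$$

This is the outcome of holding $\widehat X$ but switching, on $A$, to $\widehat X+X$ between $s$ and $t$. Under each $\mathbb Q\in\mathcal M$, both $\widehat X$ and $\widehat XR=\widehat X+X$ are supermartingales. Conditioning on $\mathcal F_t$ and then on $\mathcal F_s$ gives $\mathbb E_{\mathbb Q}[g]\le\mathbb E_{\mathbb Q}[\widehat X_s]\le x$. So $g\in x\mathcal C$, and $\mathbb E[g\widehat h]\le xy=\mathbb E[M_T]$. This inequality reads

$$\mathbb E[1_AM_tR_t/R_s]\le\mathbb E[1_AM_s].$$

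Hence $MR$ is a supermartingale, and so is $X\widehat Y=MR-M$.

*Items 1 and 2.* Every $Y\in\mathcal Y(y)$ has $Y_T\in y\mathcal D$, and the minimizer over $y\mathcal D$ is $\widehat Y_T$. Therefore $\widehat Y$ solves (5), and (5) is the dual value function of Theorem 2. Only the uniqueness of the processes remains. If $X$ and $Y$ solve (4) and (5), then $X_T=\widehat g$ and $Y_T=\widehat h$. The supermartingales $X\widehat Y$ and $\widehat XY$ thus start at $M_0$ and end at $M_T$, so both equal $M$. It follows that $X=\widehat X$ and $Y=\widehat Y$.

*Item 3.* We check the hypotheses of Proposition 1. Condition (16) follows by scaling from $\mathcal Z^\circ=\mathcal D^\circ$. Next, let $X\in\mathcal X$ and $\tau_k=T\wedge\inf\{t:X_t>k\}$. Under each $\mathbb Q\in\mathcal M$ the stopped process $X^{\tau_k}$ is dominated by the integrable variable $k+X_{\tau_k}$, so it is a martingale:

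$$\mathbb E_{\mathbb Q}[1_AX^{\tau_k}_t]=\mathbb E_{\mathbb Q}[1_AX^{\tau_k}_s]\le1,\qquad s<t,\ A\in\mathcal F_s.$$

These relations pass to countable mixtures of such measures, and a.s. $\tau_k=T$ for large $k$. Hence $\mathcal Z$ is closed under countable convex combinations, and Proposition 1 gives (9). $\square$

NOTE 1. Theorem 2.1 of [8] establishes (8) and some further assertions under the weaker assumption $u<\infty$. We obtain those assertions under (6), as the main theorem of [9] requires. We do not treat the case where $u$ is finite and (6) fails.

NOTE 2. Several ingredients come from earlier work.

- The passage to polar sets is from [8]. The statement of Lemma 1 and its use of convex combinations are from [9]. For primal existence proofs with utility on the whole real line, see Rásonyi [13].
- Marginal utility at the optimum is a classical source of state prices; see Foldes [5]. The closest precedents for Lemma 2 are Kardaras's first-order conditions on convex subsets of $\mathbf L^0_+$, for logarithmic utility [6] and for utilities bounded above [7]. Variational arguments starting from the dual optimizer, under an asymptotic elasticity condition, appear in [12], Chapter 7.
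- The switching argument above is standard for numéraire portfolios; see [1].
- In Proposition 1, the separation step is the elementary $\mathbf L^1$ case of the bipolar theorem. The idea of mixing countably many densities is from Lemma 3 of [9].

We have not found elsewhere the proof of Lemma 1, the derivation of the whole duality theorem from Lemma 2, or the telescoping bound that proves Proposition 1 in one stage.

**2. The abstract form of the theorem.** In this section $\mathcal C$ and $\mathcal D$ are any subsets of $\mathbf L^0_+$ such that

$$\mathcal C=\mathcal D^\circ,\qquad\mathcal D=\mathcal C^\circ,\qquad1\in\mathcal C,\qquad\mathcal C\text{ is bounded in probability}. \tag{12}$$

With $\mathcal C(x)=x\mathcal C$ and $\mathcal D(y)=y\mathcal D$, set

$$u(x)=\sup_{g\in\mathcal C(x)}\mathbb E[U(g)],\qquad v(y)=\inf_{h\in\mathcal D(y)}\mathbb E[V(h)]. \tag{13}$$

The inequalities (11) hold as before, so (6) again implies (7). The next theorem therefore contains Theorem 4 of [9].

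THEOREM 2. *Let* (12) *hold, let $U$ be a utility function, and suppose that the function $u$ in* (13) *satisfies* (7). *Then*:

1. *Both $u$ and $-v$ are utility functions, and* (8) *holds.*

2. *For all $x,y>0$, the problems* (13) *have unique solutions $\widehat g(x)$ and $\widehat h(y)$, and these are strictly positive. When $y=u'(x)$,*

$$\widehat h(y)=U'(\widehat g(x)),\qquad\mathbb E[\widehat g(x)\widehat h(y)]=xy.$$

We prove two lemmas under the assumptions of the theorem. By (12),

$$\mathcal C(a)+\mathcal C(x)\subset\mathcal C(a+x),$$

so $u$ is concave. Moreover, $U^+(g)$ is integrable for $g\in\mathcal C(x)$. Indeed, $U(g)\le U(g+1)$, and the latter variable is bounded below and has expectation at most $u(x+1)$.

The idea of the first lemma is that utility lost in the limit of a maximizing sequence could be added to any other position at the fixed price $x$. This would make $u$ grow linearly.

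LEMMA 1. *For every $x>0$ there is $\widehat g\in\mathcal C(x)$ with $\mathbb E[U(\widehat g)]=u(x)$.*

PROOF. Take $g_n\in\mathcal C(x)$ with $U(g_n)\in\mathbf L^1$ and $\mathbb E[U(g_n)]\to u(x)$. By the Komlós-type lemma and concavity, we may assume that $g_n\to\widehat g$ a.s. By (12) and Fatou's lemma, $\widehat g$ is finite and lies in $\mathcal C(x)$. Put

$$\delta=u(x)-\mathbb E[U(\widehat g)]\in[0,\infty].$$

Let $a>0$ and $f\in\mathcal C(a)$ with $U(f)\in\mathbf L^1$. The variables $U(f+g_n)-U(g_n)$ are nonnegative, and their lower limit is at least $U(f)-U(\widehat g)$. Since $f+g_n\in\mathcal C(a+x)$, Fatou's lemma gives

$$\mathbb E[U(f)]-\mathbb E[U(\widehat g)]\le u(a+x)-u(x).$$

Taking the supremum over $f$, we get $u(a+x)\ge u(a)+\delta$ for all $a>0$. Hence $u(nx)\ge u(x)+(n-1)\delta$ for $n\ge2$, and (7) forces $\delta=0$. $\square$

LEMMA 2. *Let $x$ and $\widehat g$ be as in Lemma* 1, *and let $y$ be any supergradient of $u$ at $x$, that is,*

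$$u(a)\le u(x)+y(a-x)\qquad\text{for all }a>0. \tag{14}$$

*Then $y>0$, $\widehat g>0$ a.s., and $\widehat h=U'(\widehat g)$ satisfies $\widehat h\in\mathcal D(y)$ and $\mathbb E[\widehat g\,\widehat h]=xy$.*

PROOF. Again let $a>0$ and $f\in\mathcal C(a)$ with $U(f)\in\mathbf L^1$. For $0<t\le1$ we have $\widehat g+t(f-\widehat g)\in\mathcal C(x+t(a-x))$, so (14) gives

$$\mathbb E\bigg[\frac{U(\widehat g+t(f-\widehat g))-U(\widehat g)}{t}\bigg]\le y(a-x).$$

By concavity, as $t$ decreases from 1 to 0 the quotient increases from the integrable variable $U(f)-U(\widehat g)$ to $\widehat h\,(f-\widehat g)$. Here $\widehat h=\infty$ on $\{\widehat g=0\}$, and $\infty\cdot0=0$. Monotone convergence yields

$$\mathbb E[\widehat h\,(f-\widehat g)]\le y(a-x). \tag{15}$$

First take $f=\widehat g+g$ with $g\in\mathcal C$, and $a=x+1$. This gives $\mathbb E[\widehat hg]\le y$. The case $g=1$ shows that $y>0$ and that $\widehat h$ is integrable, so $\widehat g>0$ a.s. The general case then shows that $\widehat h\in\mathcal D(y)$. In particular, $\mathbb E[\widehat g\,\widehat h]\le xy$.

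Now take the constant $f=a$ in (15) and let $a\downarrow0$. This gives $\mathbb E[\widehat g\,\widehat h]\ge xy$. $\square$

PROOF OF THEOREM 2. Lemma 1 provides $\widehat g(x)$, which is unique because $U$ is strictly concave. By Lemma 2, the concave function $u$ has only one supergradient at $x$, namely

$$\mathbb E[\widehat g(x)U'(\widehat g(x))]/x>0.$$

So $u$ is continuously differentiable and strictly increasing. In particular, different values of $x$ have different optimizers, and therefore $u$ inherits strict concavity from $U$.

Condition (7) gives $u'(\infty)=0$. Choose $K>0$ with $\mathbb P[g\le K]\ge\frac12$ for all $g\in\mathcal C$. By Lemma 2 and $1\in\mathcal C$,

$$u'(x)\ge\mathbb E[U'(\widehat g(x))]\ge\tfrac12U'(Kx),$$

so $u'(0)=\infty$ by (2). Thus $u$ is a utility function, and $u'$ is a bijection of $(0,\infty)$ onto itself.

Let $y=u'(x)$ and $\widehat h=U'(\widehat g(x))$. Lemma 2, the equality case of (3), and (11) give

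$$v(y)\le\mathbb E[V(\widehat h)]=\mathbb E[U(\widehat g(x))]-\mathbb E[\widehat g(x)\widehat h]=u(x)-xy\le v(y).$$

Hence $v(y)$ is finite and is attained at $\widehat h$. The minimizer is unique because $V$ is strictly convex. The inequality $u(x)\le v(y)+xy$ is an equality whenever $y=u'(x)$, which proves both formulas in (8). Finally, $v$ is the conjugate of the utility function $u$, so $-v$ is a utility function. $\square$

It remains to show that the dual infimum can be taken over a smaller set. The statement is Proposition 1 of [9].

PROPOSITION 1. *Under the assumptions of Theorem* 2, *let $\mathcal Z\subset\mathcal D$ be closed under countable convex combinations and satisfy*

$$\sup_{z\in\mathcal Z}\mathbb E[gz]=\sup_{h\in\mathcal D}\mathbb E[gh]\qquad\text{for all }g\in\mathcal C. \tag{16}$$

*Then $v(y)=\inf_{z\in\mathcal Z}\mathbb E[V(yz)]$ for all $y>0$.*

PROOF. Since $1\in\mathcal C$, we have $\mathcal D\subset\mathbf L^1$. We claim that

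$$\inf_{z\in\mathcal Z}\mathbb E[(h-z)^+]=0\qquad\text{for all }h\in\mathcal D. \tag{17}$$

Otherwise some $h\in\mathcal D$ has positive $\mathbf L^1$-distance from the convex set $\mathcal Z-\mathbf L^1_+$. The Hahn–Banach theorem then gives $g$ with $|g|\le1$ and

$$\mathbb E[gh]>\sup\{\mathbb E[g(z-f)]:z\in\mathcal Z,\ f\in\mathbf L^1_+\}.$$

As the supremum is finite, $g\ge0$. So $g\in\mathcal C$, and taking $f=0$ contradicts (16).

Fix $\varepsilon>0$ and write $y=\sum_{n\ge1}y_n$ with all $y_n>0$. Let $h_n=\widehat h(y_n)$, so that $h_n>0$ and $V(h_n)\in\mathbf L^1$. Apply (17) to $h_n/y_n$. Since $V$ is continuous and decreasing, a suitable choice of $z_n\in\mathcal Z$ makes the probability of

$$B_n=\{V(y_nz_n)>V(h_n)+\varepsilon\}$$

as small as we wish. We choose $z_n$ so that

$$\mathbb E\big[\big(1+|V(h_{n+1})-V(h_n)|\big)1_{B_n}\big]\le\varepsilon2^{-n},$$

and set $z=\sum_n(y_n/y)z_n\in\mathcal Z$.

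Let $N(\omega)$ be the first $n$ with $\omega\notin B_n$. It is finite a.s., because $\mathbb P[B_n]\to0$. Using $yz\ge y_Nz_N$ and telescoping over $n<N$, we obtain

$$V(yz)\le\varepsilon+V(h_N)\le\varepsilon+V(h_1)+\sum_{n\ge1}|V(h_{n+1})-V(h_n)|\,1_{B_n}.$$

Hence $\mathbb E[V(yz)]\le v(y_1)+2\varepsilon$. Letting $\varepsilon\downarrow0$ and $y_1\uparrow y$, and using the continuity of $v$, we get $\inf_{z\in\mathcal Z}\mathbb E[V(yz)]\le v(y)$. The reverse inequality holds because $\mathcal Z\subset\mathcal D$. $\square$
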